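# When Can Policy Improvement Terminate? A Dichotomy for Outcome-Based Update Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration stops quickly because every update raises a performance measure. We prove a converse. Consider any rule that weights an action by a bounded function of the number of steps remaining and the outcomes of $k$ rollouts, with outcomes in a fixed finite set. REINFORCE, rank weighting and the normalized advantages of GRPO are examples. The task is to find a state-wise mixture of policies from a finite class $\Pi$ at which the rule reports almost no further improvement. Suppose that the rollouts share a restart state, or that they are restarted independently and the rule is never wholly indifferent at an outcome distribution of full support. Then exactly one of the following holds. (1) The rule has a performance measure, and conservative policy iteration solves the task with polynomially many samples, whatever the size of the state space. (2) The rule has no performance measure, and every algorithm needs $2^{\Omega(H)}$ samples in the worst case at horizon $H$. This lower bound holds with two actions, $|\Pi|\le 2^H$, a generative model, and an accuracy that depends only on the rule. An explicit test decides which case applies.

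## 1 Introduction

Kakade and Langford [10] asked three things of an approximate reinforcement learning method: whether some measure of performance rises at each update, whether a rise can be verified, and what is achieved in a reasonable number of updates. Their *conservative policy iteration* uses a positive answer to the first question to bound its running time. The same argument gives fast termination over the mixtures of any policy class [13, 1].

It is not obvious that a performance measure is necessary. Several widely used updates are not gradients of any objective [11, 14, 5], but this alone proves little. Temporal difference learning is not a gradient method either, and it converges on-policy with linear features. A measure might increase along an update without having that update as its gradient. Even when an update cycles, a better optimizer might locate its resting point.

We show that, for a broad family of rules, the existence of a performance measure is *equivalent* to fast termination. When the rollouts in a batch share a restart state, the tractable rules are those that give equal credit to all time steps and have zero curl. When the rollouts are restarted independently, zero curl is replaced by the weaker integrability condition of Frobenius, under a nondegeneracy assumption. For every rule that fails its test, no algorithm can in general find a resting mixture from the class with subexponentially many samples. Among rules that always favor higher expected reward, only the policy advantage of [10] survives, up to a step size or a reweighting of the restarts.

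There are two main difficulties. In the tractable case there may be no function whose gradient is the update, so we use a different measure: the volume of the set of outcome distributions that the rule ranks below the current one. In the intractable case the rule may see the policy only through a few outcome probabilities, so a general fixed point problem cannot be written into it directly. We show that three scalar functions are enough to hide an exponentially long path.

After examining some current rules, we state the dichotomy and prove its two sides.

## 2 Preliminaries

An episodic **Markov decision process** (MDP) has finitely many states arranged in layers, $n_a$ actions and a horizon $H$. A rollout begins at a first-layer state drawn from a **restart distribution** $\mu$, takes $H$ actions, and ends in a terminal state labeled by an **outcome** $o\in O$. Shorter episodes are padded with idle steps. We number steps backward, so step $t$ is followed by $t$ further steps. A **generative model** returns a sampled successor of any requested state and action.

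The set $O$ is fixed, with $|O|=m+1\ge2$, and $\Delta$ is the simplex of distributions on $O$. Since states can remember the past, an outcome can be any finite-valued summary of the rollout, such as its reward $r(o)$.

A policy takes action $a$ in state $s$ with probability $\pi(a;s)$. Let $p_\pi(s)\in\Delta$ be its outcome distribution from start state $s$. Let $p_{\pi,t,\pi'}(s)$ be the outcome distribution when step $t$ alone is taken by $\pi'$. Writing $\mu$ in place of $s$ denotes the average over $s\sim\mu$. Policies are always mixed state by state, as in the conservative update

$$\pi_\alpha(a;s)=(1-\alpha)\pi(a;s)+\alpha\pi'(a;s). \tag{2.1}$$

**Definition 2.1.** A **rule** consists of an integer $k\ge1$ and functions $w_t:O^k\to[-1,1]$ for $t=0,1,2,\dots$. Given $k$ rollouts with outcomes $o_1,\dots,o_k$, it reinforces the action at step $t$ of the first rollout with weight $w_t(o_1,\dots,o_k)$. Its **mean weights** are the vectors $W_t(p)\in\mathbb R^O$ given by

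$$W_t(p)(o)=E_{o_2,\dots,o_k\sim p}\,[w_t(o,o_2,\dots,o_k)].$$

Each $W_t$ is a polynomial in $p$, with $\|W_t(p)\|_\infty\le1$ and $\|W_t(p)-W_t(q)\|_\infty\le k\|p-q\|_1$.

In **pooled** sampling, each rollout has its own restart. The rule's **advantage** of $\pi'$ over $\pi$ is then

$$\mathbb A_\pi(\pi')=\sum_{t=0}^{H-1}W_t(p_\pi(\mu))\cdot\big(p_{\pi,t,\pi'}(\mu)-p_\pi(\mu)\big). \tag{2.2}$$

In **grouped** sampling, the $k$ rollouts share one restart state $s$. The advantage is then (2.2) with $s$ in place of $\mu$, averaged over $s\sim\mu$.

When $\pi$ has full support, the advantage is the mean of the familiar update $\sum_t w_t\nabla\log\pi(a_t;s_t)$ in the direction $\pi'-\pi$. For $k=1$ and $w_t=r$, which is REINFORCE [16], it is the episodic policy advantage of [10] up to normalization. Outcomes may depend on every action, so a reward-to-go estimator should be entered in its equivalent total-return form.

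**Definition 2.2.** Let $\Pi$ be a finite policy class. An **$\varepsilon$-rest policy** is a mixture $\pi$ of members of $\Pi$ with $\max_{\pi'\in\Pi}\mathbb A_\pi(\pi')\le\varepsilon$.

This is the stopping condition of conservative policy iteration, restricted to $\Pi$. A $0$-rest policy always exists by Kakutani's theorem, because $\mathbb A_\pi(\pi')$ is continuous, affine in $\pi'$, and zero at $\pi'=\pi$.

**Definition 2.3.** A rule **has a performance measure** if, for every MDP and $\mu$, there is a real function $\Psi$ on policies with the following property. For each $\varepsilon>0$ there is an $\alpha_0>0$ such that $\Psi(\pi_\alpha)>\Psi(\pi)$ whenever $\mathbb A_\pi(\pi')\ge\varepsilon$ and $0<\alpha\le\alpha_0$.

We do not require $\Psi$ to be continuous, computable or related to the reward.

## 3 The Trouble with Current Rules

Call a vector in $\mathbb R^O$ a **shift** if its entries sum to zero. Only products of $W_t$ with shifts enter (2.2). Write $W=W_0$, let $D_d$ denote the derivative along a shift $d$, and define the **curl**

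$$C_p(d,e)=(D_dW(p))\cdot e-(D_eW(p))\cdot d .$$

**Definition 3.1.** A rule is

- **uniform** if $W_t(p)\cdot d=W(p)\cdot d$ for all $t$, $p$ and shifts $d$;
- **closed** if $C_p(d,e)=0$ for all $p$ and shifts $d,e$;
- **integrable** if, at every interior $p$ where the entries of $W(p)$ are not all equal, $C_p(d,e)=0$ for all shifts with $W(p)\cdot d=W(p)\cdot e=0$;
- **decisive** if there is no interior $p$ where the entries of $W(p)$ are all equal.

It is **coherent** for grouped sampling if it is uniform and closed. It is coherent for pooled sampling if it is uniform and integrable.

In terms of the form $\omega=W(p)\cdot dp$, closedness and integrability are the polynomial identities $d\omega=0$ and $\omega\wedge d\omega=0$. We now apply these tests, ignoring positive constant factors.

### 3.1 Unequal Credit

Implementations of the discounted policy gradient commonly discount the return but not the state distribution. With a terminal reward this gives $w_t=\gamma^t r$. For $\gamma<1$ and nonconstant $r$, this rule is not uniform.

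### 3.2 Comparisons Between Rollouts

The following rules are uniform and have $k\ge2$. We write $\bar r$ and $\hat\sigma$ for the mean and standard deviation of the $k$ rewards.

*Standardization.* GRPO [15] uses $w=(r(o_1)-\bar r)/(\hat\sigma+c)$, where $c\ge0$ and $0/0=0$. Take three outcomes with rewards $r_0-x$, $r_0$, $r_0+y$, where $x,y>0$. Let $p$ be the point mass on the middle one, $d=(-1,1,0)$ and $e=(0,-1,1)$. Then

$$C_p(d,e)=(k-1)\Big(\frac{x}{\sigma_1+c}+\frac{y}{\sigma_2+c}-\frac{x+y}{\sigma_3+c}\Big),$$

where $k^2\sigma_1^2=(k-1)x^2$, $k^2\sigma_2^2=(k-1)y^2$ and $k^2\sigma_3^2=(k-1)(x^2+y^2)+2xy$. Since $\sigma_3>\max(\sigma_1,\sigma_2)$, the curl is positive. So the rule is not closed when there are three distinct rewards.

*Ranks.* Let $w=\sum_j\operatorname{sign}(r(o_1)-r(o_j))$, and list the outcomes by strictly increasing reward. The rule is decisive, and its curl is $\sum_{i<j}(d_ie_j-d_je_i)$.

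With three outcomes, the shifts above give curl $1$. The rule is nevertheless integrable, because the shifts orthogonal to $W(p)$ form a line. With four outcomes and uniform $p$, the shifts $(1,-2,1,0)$ and $(0,1,-2,1)$ are orthogonal to $W(p)\propto(-3,-1,1,3)$ and give curl $2$. The rule is then not integrable.

*Length normalization.* Let an outcome be a reward $r\in\{0,1\}$ together with a relative length $\ell\in\{1,2\}$, and let $w=(r(o_1)-\bar r)/\ell(o_1)$. Then $W(p)=(r-p\cdot r)/\ell$ and

$$C_p(d,e)=(e\cdot r)(d\cdot\ell^{-1})-(d\cdot r)(e\cdot\ell^{-1}).$$

The vectors $\mathbf 1$, $r$, $\ell^{-1}$ and $W(p)$ are linearly independent. Hence there are shifts $d,e$ orthogonal to $W(p)$ with $d\cdot r=e\cdot\ell^{-1}=1$ and $e\cdot r=0$. The rule is not integrable.

### 3.3 What Was Known

Nota and Thomas [11] showed that the update of Section 3.1 is not a gradient. Davis and Recht [4] showed that with binary rewards, weights computed from a group's rewards always give a gradient. Schwab [14] gave a criterion for length-normalized updates to have a potential. Gao et al. [5] identified a rotational component of GRPO when rewards depend on the group. These results describe particular update fields. We seek a classification of all rules, with lower bounds against all algorithms.

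The link between nonintegrability and cycles of improvement is classical in consumer theory [9]. Exponential query bounds for general fixed point and equilibrium problems are due to Hirsch, Papadimitriou and Vavasis [8], Babichenko [2] and Rubinstein [12]. We use their idea of a hidden path. Their fields are not constrained to the form that a fixed rule can produce, which is the obstacle addressed in Section 6.

## 4 The Dichotomy

### 4.1 The Main Theorems

**Theorem 4.1.** *Fix a rule and a sampling scheme. If sampling is pooled, assume that the rule is decisive. The following are equivalent.*

*(a) The rule has a performance measure.*

*(b) The rule is coherent.*

*(c) For every MDP, $\mu$ and finite $\Pi$, conservative policy iteration finds an $\varepsilon$-rest policy with probability at least $1-\delta$, using $\mathrm{poly}(H,n_a,1/\varepsilon,\log(|\Pi|/\delta))$ rollouts. The polynomial may depend on the rule.*

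*(d) For every fixed $\varepsilon>0$, some algorithm finds an $\varepsilon$-rest policy with probability at least $1/2$, using $2^{o(H)}$ restarts and calls to a generative model, whenever $n_a=2$ and $|\Pi|\le2^H$.*

Since (c) implies (d), this follows from the next two theorems. They are proved in Sections 5 and 6.

**Theorem 4.2.** *Let the rule be uniform, and suppose that either (i) it is closed, or (ii) it is integrable and decisive and sampling is pooled. Then it has a performance measure. For $\varepsilon\in(0,1]$, put*

$$N=\frac{320kH^2}{\varepsilon^2}\ \text{ in case (i)},\qquad N=\Big(\frac{800kH^2}{\varepsilon^2}\Big)^m\ \text{ in case (ii)}.$$

*With probability at least $1-\delta$, conservative policy iteration raises the measure at every update, makes at most $N$ updates, and returns an $\varepsilon$-rest policy. Each iteration uses $O(kH^2n_a^2\varepsilon^{-2}\log(N|\Pi|/\delta))$ rollouts.*

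**Theorem 4.3.** *Suppose that a rule is not coherent for its sampling scheme. Then it has no performance measure. Moreover, there are constants $\varepsilon_0,c>0$, depending only on the rule, such that the following holds for all large $H$. There is a family of two-action MDPs of horizon $H$ with a common state space, restart distribution and class $\Pi$, where $|\Pi|\le2^H$. Every randomized algorithm making at most $2^{cH}$ calls to a generative model fails, on some member and with probability at least $0.9$, to return an $\varepsilon_0$-rest policy.*

The lower bound does not assume decisiveness. It allows any algorithm, whether or not that algorithm follows the rule.

### 4.2 Which Rules Remain?

A coherent rule need not pursue the expected reward. Suppose that $r$ is not constant. Call a rule **faithful** if $W(p)\cdot d>0$ for every interior $p$ and every shift $d$ with $r\cdot d>0$. This asks only that, in a one-step problem, the rule approve of changes that raise the expected reward.

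**Corollary 4.4.** *A faithful rule satisfies the conditions of Theorem 4.1 for pooled sampling if and only if*

$$W_t(p)\cdot d=\lambda(p)\,r\cdot d\quad\text{for all }t,\ p\text{ and shifts }d,$$

*with $\lambda$ positive on the interior of $\Delta$. It satisfies them for grouped sampling if and only if, in addition, $\lambda(p)$ depends only on $p\cdot r$.*

*Proof.* A linear functional that is positive on the half-space $\{d:r\cdot d>0\}$ is a positive multiple of $r\cdot d$. So the rule is decisive, and the formula holds for $t=0$, extending to the boundary by continuity. It holds for all $t$ exactly when the rule is uniform.

The curl is $(D_d\lambda)(r\cdot e)-(D_e\lambda)(r\cdot d)$, so the rule is integrable. It is closed exactly when $D_d\lambda=0$ for all shifts with $r\cdot d=0$. This says that $\lambda$ is constant on each convex level set of $p\cdot r$. $\square$

Thus a faithful and tractable rule computes the policy advantage of [10]. Pooled sampling may multiply it by a step size, and grouped sampling may reweight each restart by a function of its value.

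## 5 Conservative Policy Iteration for Coherent Rules

The algorithm is that of [10], with the rule's advantage in place of the policy advantage. Start from any $\pi\in\Pi$.

(1) Estimate $\mathbb A_\pi(\pi')$ to within $\varepsilon/4$ for all $\pi'\in\Pi$, and select the $\pi'$ with the largest estimate.

(2) If that estimate is at most $3\varepsilon/4$, return $\pi$.

(3) Otherwise apply (2.1) with $\alpha=\varepsilon/(40kH^2)$ and repeat.

To obtain one sample for step (1), draw $t$ uniformly and run $k$ rollouts of $\pi$ under the given scheme. At step $t$ of the first rollout, in state $s$, substitute a uniformly random action $a$. For every $\pi'$, the quantity

$$Hn_a\,\big(\pi'(a;s)-\pi(a;s)\big)\,w_t(o_1,\dots,o_k)$$

has mean $\mathbb A_\pi(\pi')$ and magnitude at most $Hn_a$. Average $\lceil32H^2n_a^2\varepsilon^{-2}\log(2(N+1)|\Pi|/\delta)\rceil$ samples. By Hoeffding's inequality, all estimates in the first $N+1$ iterations are then accurate with probability at least $1-\delta$. Selecting $\pi'$ is one weighted classification problem.

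The following lemma controls one update.

**Lemma 5.1.** *Let the rule be uniform. Fix a start state or distribution. Let $p$ and $p+d$ be the outcome distributions of $\pi$ and $\pi_\alpha$ from it, and let $\mathbb A$ be the corresponding sum (2.2). Then $\|d\|_1\le2\alpha H$, and*

$$W(x)\cdot d\ge\alpha\mathbb A-10k\alpha^2H^2\quad\text{for all }x\in\Delta\text{ with }\|x-p\|_1\le4\alpha H.$$

*Proof.* Give each step its own mixing coefficient. The outcome distribution is affine in each coefficient. Its first partial derivatives have $\ell_1$ norm at most $2$, and its mixed second partials have norm at most $4$. Setting all coefficients to $\alpha$ gives a curve $p(\alpha)$ with $\|p'\|_1\le2H$ and $\|p''\|_1\le4H^2$. Uniformity gives

$$\mathbb A=W(p)\cdot p'(0). \tag{5.1}$$

Hence $W(p)\cdot d\ge\alpha\mathbb A-2\alpha^2H^2$. Replacing $W(p)$ by $W(x)$ costs at most $k\cdot4\alpha H\cdot2\alpha H$. $\square$

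For $p,q\in\Delta$, write $p\to q$ if $W(x)\cdot(q-p)>0$ at every point $x$ of the closed segment from $p$ to $q$. Let $\prec$ be the transitive closure of this relation.

We use Haefliger's theorem ([7]; see also [3, Chapter VI]): *a real-analytic foliation of codimension one has no null-homotopic closed transversal.*

**Lemma 5.2.** *If the rule is integrable and decisive, then no $p$ satisfies $p\prec p$.*

*Proof.* Otherwise there is a closed polygon along which $\omega=W(p)\cdot dp$ is strictly positive. Positivity persists if we shrink the polygon slightly toward the center of $\Delta$ and then mollify its parametrization. This gives a smooth loop in the open simplex $U$ on which $\omega$ is positive. Appending two coordinates that run once around a circle makes it an embedded loop in $U\times\mathbb R^2$.

On $U\times\mathbb R^2$, the form $\omega$ is polynomial and nowhere zero, and $\omega\wedge d\omega=0$. By the Frobenius theorem, its kernel defines a real-analytic foliation of codimension one. The loop is transversal to it. It is also null-homotopic, since $U\times\mathbb R^2$ is convex. This contradicts Haefliger's theorem. $\square$

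*Proof of Theorem 4.2.* Suppose that $\mathbb A_\pi(\pi')\ge\xi>0$ and $0<\alpha\le\xi/(20kH^2)$. Necessarily $\xi\le2H$.

In case (i), convexity of $\Delta$ gives a function $\varphi$ with $D_d\varphi(p)=W(p)\cdot d$. Its range has length at most $2$. Take $\Psi(\pi)=\varphi(p_\pi(\mu))$ for pooled sampling and $\Psi(\pi)=E_{s\sim\mu}[\varphi(p_\pi(s))]$ for grouped sampling. Integrate Lemma 5.1 along the segment from $p$ to $p+d$, and average over $s$ if sampling is grouped. This gives

$$\Psi(\pi_\alpha)-\Psi(\pi)\ge\alpha\xi/2. \tag{5.2}$$

In case (ii), we borrow Geroch's construction of a time function from the volume of the past [6]. Normalize the volume of $\Delta$ to $1$, and put

$$\Psi(\pi)=\operatorname{vol}\{q\in\Delta:q\prec p_\pi(\mu)\}.$$

The set is relatively open, hence measurable. Let $p,d$ be as in Lemma 5.1, let $\kappa=\alpha\xi/10$, and define

$$Z=(1-\kappa)(p+d/2)+\kappa\Delta .$$

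This subset of $\Delta$ has volume $\kappa^m$. Each $z\in Z$ is within $\ell_1$ distance $2\kappa$ of $p+d/2$. The segments from $p$ to $z$ and from $z$ to $p+d$ therefore lie within $4\alpha H$ of $p$. For $x$ on either segment, both $W(x)\cdot(z-p)$ and $W(x)\cdot(p+d-z)$ are at least $\alpha\xi/4-2\kappa>0$. Thus $p\to z\to p+d$.

It follows that $\{q:q\prec p+d\}$ contains both $Z$ and $\{q:q\prec p\}$. These two sets are disjoint by Lemma 5.2. Hence

$$\Psi(\pi_\alpha)-\Psi(\pi)\ge(\alpha\xi/10)^m. \tag{5.3}$$

So $\Psi$ is a performance measure in both cases. When the estimates are accurate, every update has advantage at least $\xi=\varepsilon/2$, and (5.2) or (5.3) allows at most $N$ updates. When the algorithm stops, all advantages are at most $\varepsilon$. $\square$

The algorithm never computes $\Psi$. An accurate estimate of the advantage is enough to verify that $\Psi$ will rise.

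## 6 How Hard Are the Other Rules?

We show that every incoherent rule can imitate one special kind of vector field, and that fields of this kind are hard. Write $|\cdot|$ for the Euclidean norm, and let $Y_n=[-n^{-1/2},n^{-1/2}]^n$. This cube has diameter $2$.

A triple $f=(f_1,f_2,f_3)$ of $C^2$ functions on $\mathbb R^n$ is **$B$-regular** if, on $Y_n$, their absolute values, gradient norms and Hessian operator norms are at most $B$. Its field is

$$F_f=\nabla f_3+f_1\nabla f_2-f_2\nabla f_1 .$$

Our MDPs have actions $\pm1$, and their nonterminal states are divided into $n$ cells. The class $\Pi$ consists of the $2^n$ deterministic policies that are constant on each cell. Its mixtures are the policies $\pi_y$, $y\in Y_n$, whose mean action in cell $i$ is $\sqrt n\,y_i$.

**Lemma 6.1.** *Suppose that the rule is not coherent. For all $B\ge1$ and $\theta>0$, there are an integer $L$ and a constant $c_*>0$ with the following property. For every $n$, every $H\ge L(n+1)$ and every $B$-regular $f$, there is an MDP of horizon $H$ in which*

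$$\big|\mathbb A_{\pi_y}(\pi_{y'})-c_*F_f(y)\cdot(y'-y)\big|\le c_*\theta\quad\text{for all }y,y'\in Y_n .$$

*Its states, cells and restart distribution do not depend on $f$. Each transition distribution depends on $f$ only through its values and gradients at one point of $Y_n$, determined by the state and action.*

*Proof.* Constants in $O(\cdot)$ depend only on the rule and $B$. Idle steps at the start pad the horizon to $H$.

*Reading the policy.* A rollout visits each cell $L$ times in a fixed order, and the state records the actions. Let $\hat y_i$ be $n^{-1/2}$ times the average action taken in cell $i$. Then $\hat y\in Y_n$, and under $\pi_y$ we have $E|\hat y-y|^2\le1/L$.

For a function $g$ whose gradient and Hessian are $O(1)$ on $Y_n$, put $\bar g(y)=E[g(\hat y)]$. We claim that

$$|\bar g-g|+|\nabla\bar g-\nabla g|=O(L^{-1/2})\quad\text{on }Y_n. \tag{6.1}$$

The bound on $|\bar g-g|$ is immediate. Changing one action in cell $i$ from $-1$ to $1$ moves $\hat y$ along a segment of length $2/(L\sqrt n)$. Differentiating the product distribution shows that $\partial_i\bar g(y)$ is $L\sqrt n/2$ times the expected change in $g$. So it is the expected average of $\partial_ig$ over that segment.

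This differs from $E[\partial_ig(\hat y)]$ by $O(1/(L\sqrt n))$, and hence $|\nabla\bar g(y)-E[\nabla g(\hat y)]|=O(1/L)$. Finally, $|E[\nabla g(\hat y)]-\nabla g(y)|=O(L^{-1/2})$. This proves (6.1).

*Rules that are not uniform.* Choose steps $t\ne t'$, an interior $p_0$ and a shift $e$ with $(W_t(p_0)-W_{t'}(p_0))\cdot e=1$. Choose $\beta>0$ with $p_0\pm2\beta e\in\Delta$. Take $L>\max(t,t')$ and $B'=B+2B^2$, so that $|F_f|\le B'$. We use one start state, so the two sampling schemes agree.

After the reading, the environment selects cell $i$ with probability $|F_{f,i}(\hat y)|/(B'\sqrt n)$ and sets $\varsigma=\operatorname{sign}F_{f,i}(\hat y)$. With the remaining probability, it selects cell $1$ and sets $\varsigma=0$. The last $L$ steps take place in the selected cell. The outcome is drawn from

$$p_0+\beta\varsigma\,(a_t-a_{t'})\,e .$$

Under $\pi_y$, the actions $a_t$ and $a_{t'}$ have the same mean given the cell and $\varsigma$, so the outcome distribution is $p_0$. This remains true if $\pi_{y'}$ takes any one step other than $t,t'$. If it takes step $t$, the distribution changes by

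$$(\beta/B')\,\big(E[F_f(\hat y)]\cdot(y'-y)\big)\,e.$$

If it takes step $t'$, the change is the negative of this. Therefore $\mathbb A_{\pi_y}(\pi_{y'})=(\beta/B')\,E[F_f(\hat y)]\cdot(y'-y)$. Since $F_f$ is $O(1)$-Lipschitz, the lemma holds with $c_*=\beta/B'$ and $L$ large.

*Uniform rules.* For pooled sampling, use one start state, and put $\mathcal P=\Delta$ and $\widehat W=W$. For grouped sampling, use two equally likely start states, and put $\mathcal P=\Delta^2$ and $\widehat W(p,p')=\frac12(W(p),W(p'))$.

We claim that there are an interior $P_0\in\mathcal P$ and tangent vectors $e_1,e_2,e_3$ such that, with $J_{ij}=(D_{e_i}\widehat W(P_0))\cdot e_j$,

$$\widehat W(P_0)\cdot e_1=\widehat W(P_0)\cdot e_2=0,\qquad \widehat W(P_0)\cdot e_3=1,\qquad J_{12}-J_{21}=2. \tag{6.2}$$

For pooled sampling, this is the failure of integrability, after rescaling $e_1$.

For grouped sampling, some shifts $d,e$ have $C_p(d,e)\ne0$ on a nonempty open set of interior points. The vector $W(p)$ cannot be orthogonal to all shifts throughout that set, since the curl would then vanish there. Choose $p$ in the set and a shift $u$ with $W(p)\cdot u=1$. Take $P_0=(p,p)$ and

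$$e_1=(d,-(W(p)\cdot d)u),\qquad e_2=(e,-(W(p)\cdot e)u),\qquad e_3=(0,2u).$$

Then $J_{12}-J_{21}=C_p(d,e)/2\neq0$, and rescaling $e_1$ gives (6.2).

Put $h=f_3-\frac12\sum_{i,j\le2}J_{ij}f_if_j$. After the reading, draw the outcome from

$$P_0+\beta\big(f_1(\hat y)e_1+f_2(\hat y)e_2\big)+\beta^2h(\hat y)e_3.$$

For grouped sampling, use the component that belongs to the start state. For small $\beta$, this point lies in $\mathcal P$.

Its mean $P(y)$ under $\pi_y$ is the same expression with $\bar f_1(y),\bar f_2(y),\bar h(y)$. By (5.1), the advantage is the product of $\widehat W(P(y))$ with the derivative of $P$ along $y'-y$. Expand $\widehat W$ at $P_0$. The term of order $\beta$ vanishes by (6.2), leaving

$$\mathbb A_{\pi_y}(\pi_{y'})=\beta^2\Big(\nabla\bar h+\sum_{i,j\le2}J_{ij}\bar f_i\nabla\bar f_j\Big)\cdot(y'-y)+O(\beta^3).$$

By (6.1), removing the bars costs $O(\beta^2L^{-1/2})$. The vector in parentheses then becomes

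$$\nabla f_3+\tfrac12(J_{12}-J_{21})(f_1\nabla f_2-f_2\nabla f_1)=F_f.$$

Take $\beta$ small, $L$ large and $c_*=\beta^2$. $\square$

For the field $\nabla f_3$ alone, projected gradient ascent finds an approximate stationary point in a number of steps independent of $n$. The other two terms make the problem exponentially harder.

**Theorem 6.2.** *There are absolute constants $B,c_0,c_1>0$ such that the following holds for all large $n$ divisible by $3$. Suppose that a randomized algorithm evaluates $f$ and its gradients at no more than $2^{c_1n}$ points of $Y_n$, and outputs $y\in Y_n$. Then for some $B$-regular $f$, with probability at least $0.9$,*

$$\max_{y'\in Y_n}F_f(y)\cdot(y'-y)\ge c_0 .$$

The proof is in the appendix.

*Proof of Theorem 4.3.* First apply Lemma 6.1 with $n=2$, $f=(y_1,y_2,0)$ and $\theta=1/32$. Travel counterclockwise around the square with corners $(\pm\frac14,\pm\frac14)$. At each point $y$, aim at the point $y'$ lying $\frac14$ further in the direction of travel.

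Then $y'\in Y_2$ and $F_f(y)\cdot(y'-y)=1/16$, so the advantage is at least $c_*/32$. For any positive integer $j$, updates with $\alpha=1/j$ return to a starting corner after $8j$ steps. No function increases at all of these steps, so the rule has no performance measure.

Next apply Lemma 6.1 with the $B$ of Theorem 6.2 and $\theta=c_0/2$. Let $n$ be the largest multiple of $3$ with $L(n+1)\le H$, and put $\varepsilon_0=c_*c_0/4$. If $\pi_y$ is an $\varepsilon_0$-rest policy, then $F_f(y)\cdot(y'-y)\le3c_0/4$ for all $y'\in Y_n$. Each call to the generative model can be simulated with one evaluation of $f$ and its gradients. Theorem 6.2 now gives the bound, since $n=\Omega(H)$. $\square$

## 7 Discussion

### 7.1 Where the Restarts Go

The same weights can be tractable under one sampling scheme and intractable under the other. The rank rule with three outcomes is an example. Locally, an integrable and decisive rule is a gradient multiplied by a positive factor. Pooled sampling has one such factor, which acts as a step size. Grouped sampling has one for each restart, and two restarts suffice for the lower bound.

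### 7.2 What the Lower Bound Means

Theorem 4.3 concerns reaching rest among the state-wise mixtures of a restricted class. It is a worst-case result with unoptimized constants, and it does not say that an incoherent rule earns low reward. It also leaves open convergence under further assumptions, such as a class rich enough to supply the greedy policy chooser of [10].

Better access to states cannot remove the difficulty, since a generative model is already allowed. Neither can momentum, step-size schedules or second-order methods.

### 7.3 Rules That We Do Not Classify

For pooled sampling, we leave open the uniform and integrable rules that are neither closed nor decisive. Such a rule can lack a performance measure. For example, score two rollouts with three outcomes as in rock-paper-scissors. This rule is integrable, yet it reports improvement all the way around the boundary of $\Delta$.

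Weights that depend on action probabilities or on a general learned critic fall outside Definition 2.1. For infinite outcome sets, Theorem 4.3 applies whenever the restriction to some finite subset is incoherent, but we do not prove a converse.

## References

[1] N. Agarwal, B. Bullins, and K. Singh. Variance-reduced conservative policy iteration. *Algorithmic Learning Theory*, 2023.

[2] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

[3] C. Camacho and A. Lins Neto. *Geometric Theory of Foliations.* Birkhäuser, 1985.

[4] D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

[5] J. Gao, Y. Shi, P. Hu, and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.

[6] R. Geroch. Domain of dependence. *Journal of Mathematical Physics*, 11, 1970.

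[7] A. Haefliger. Structures feuilletées et cohomologie à valeur dans un faisceau de groupoïdes. *Commentarii Mathematici Helvetici*, 32, 1958.

[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

[9] L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 47, 1979.

[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*, 2002.

[11] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *Autonomous Agents and Multiagent Systems*, 2020.

[12] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *Foundations of Computer Science*, 2016.

[13] B. Scherrer and M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*, 2014.

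[14] L. D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.

[15] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[16] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

## 8 Appendix: Proof of Theorem 6.2

As in [8], the field runs forward along a hidden path and backward in a shell around it. As in [12], the path is built from widely separated codewords. A bounded potential cannot maintain a constant slope along an exponentially long path. We obtain the forward push instead by letting $(f_1,f_2)$ rotate, and the backward push by letting it rotate the other way.

All constants below are independent of $n$ and of the length of the path. We work on a dilated cube $KY_n$. Replacing $f(y)$ by $f(Ky)$ at the end preserves the quantity in the theorem and changes $B$ by a constant factor. Let $Q=\lfloor2^{c_1n}\rfloor$ and $T=3Q+5$.

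**The path.** Divide the coordinates into three equal blocks. For $0\le j<T$, let $v_j$ have independent uniform entries $\pm\sqrt{3/n}$ in block $j\bmod3$, and zeros elsewhere. Any three consecutive $v_j$ are orthonormal. Let $\mathcal E$ be the event that $|v_i\cdot v_j|\le1/2$ for all $i\ne j$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $T^2e^{-n/24}$.

Let $g(x)=\exp(-1/x-1/(3-x))$ on $(0,3)$, and $g=0$ elsewhere. Define

$$\sigma(\tau)=\frac{\sum_jg(\tau-j)v_j}{\big(\sum_jg(\tau-j)^2\big)^{1/2}}\quad(1<\tau\le T),\qquad \sigma(\tau)=v_0\quad(\tau\le1).$$

This is a smooth curve of unit vectors. For $\tau\ge1$, it involves only the indices $\tau-3<j<\tau$. Fix a smooth nondecreasing function $R$ with $R(\tau)=\tau$ for $\tau\le1$ and $R$ constant for $\tau\ge3$. The path is $\Gamma(\tau)=R(\tau)\sigma(\tau)$ on $[-1,T]$.

On $\mathcal E$, for an absolute constant $K\ge1$, the path has the following properties.

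(P1) $\Gamma(\tau)=\tau v_0$ for $\tau\le1$, and $\Gamma\cdot\Gamma'\ge0$ for $\tau\ge0$.

(P2) $|\Gamma'|\ge1/K$, and the first three derivatives of $\Gamma$ have norm at most $K$.

(P3) $|\Gamma(\tau)-\Gamma(\tau')|\ge\min(|\tau-\tau'|,1)/K$.

(P4) The points $\Gamma(\tau)$ and $\Gamma(\tau)\pm\Gamma'(\tau)$ lie in $KY_n$.

Property (P1) holds because $\Gamma\cdot\Gamma'=RR'$. Property (P4) holds because the coefficients of the $v_j$ in $\Gamma$ and $\Gamma'$ are bounded.

For (P2) and (P3), first replace the $v_j$ by exactly orthonormal vectors. When $\tau>1$, at least two consecutive coefficients of $\sigma$ are positive. Their ratio $g(\tau-j-1)/g(\tau-j)$ has positive derivative, since $(\log g)''<0$. Together with (P1), this shows that $\Gamma$ is injective and that $\Gamma'\neq0$.

For $\tau\ge3$, increasing $\tau$ by $1$ only shifts the indices. Compactness therefore gives (P2), and gives (P3) for $|\tau-\tau'|\le5$. Points with more distant parameters involve disjoint sets of indices, so they are at distance at least $1$.

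Now return to the actual $v_j$. The norms of the derivatives are unchanged. A difference $\Gamma(\tau)-\Gamma(\tau')$ involves at most two vectors from each block. On $\mathcal E$, its squared norm is therefore at least half of its value in the orthonormal case. Enlarging $K$ gives all four properties.

**The tube.** Assume $\mathcal E$. Put $\rho_0=1/(100K^5)$, and let $\rho(y)$ be the distance from $y$ to the path.

Suppose that $\rho(y)<6\rho_0$. By (P3), the parameters with $|y-\Gamma(\tau)|<6\rho_0$ span an interval of length at most $12K\rho_0$. On that interval, $|y-\Gamma|\le18K^2\rho_0$. Hence the second derivative of $\frac12|y-\Gamma(\tau)|^2$, which is

$$S=|\Gamma'|^2-(y-\Gamma)\cdot\Gamma'',$$

lies between $\frac12|\Gamma'|^2$ and $2|\Gamma'|^2$. The nearest parameter $\tau(y)$ is therefore unique, and so continuous in $y$.

The *tube* is the open set where $\rho<6\rho_0$ and $-1<\tau(y)<T$. In it, first-order optimality and the implicit function theorem give

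$$(y-\Gamma)\cdot\Gamma'=0,\qquad\nabla\tau=\Gamma'/S,\qquad\nabla(\rho^2)=2(y-\Gamma), \tag{8.1}$$

where $\Gamma$ is evaluated at $\tau(y)$. Differentiating once more and using (P2) shows that $\tau$ and $\rho^2$ have bounded gradients and Hessians.

**The three functions.** Fix smooth cutoffs with values in $[0,1]$ and bounded first and second derivatives, as follows.

- $\chi(\tau)$ vanishes outside $[-\frac23,T-1]$, equals $1$ on $[-\frac13,T-2]$, and is nondecreasing for $\tau\le0$.
- $\chi_1(\tau)$ vanishes for $\tau\le0$ and equals $1$ for $\tau\ge1$.
- $g_+(\rho)$ equals $1$ for $\rho\le\rho_0$ and vanishes for $\rho\ge2\rho_0$.
- $g_-(\rho)$ equals $1$ on $[3\rho_0,4\rho_0]$ and vanishes outside $(2\rho_0,5\rho_0)$.

Also fix a smooth nonincreasing function $b(\rho)$ that equals $10\rho_0^2-\rho^2$ for $\rho\le3\rho_0$ and vanishes for $\rho\ge4\rho_0$. Put $\psi_+=\chi g_+$ and $\psi_-=\chi\chi_1g_-$. For constants $M$ and $\Lambda$, define

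$$f_1+\mathrm if_2=\psi_+e^{\mathrm i\Lambda\tau}+\psi_-e^{-\mathrm i\Lambda\tau},\qquad f_3=-\tfrac12|y|^2+M\chi b .$$

The terms involving cutoffs are supported in a closed subset of the tube, and we extend them by zero.

Choose $M$ so that $2M\rho_0^2-3K\rho_0\ge1$. Then choose $\Lambda$ so that $\Lambda/2-2K|\nabla f_3|\ge1$ throughout $KY_n$. Both are absolute constants, so the values, gradients and Hessians of $f$ are bounded on $KY_n$ by an absolute constant.

At every point, one of $\psi_+,\psi_-$ vanishes together with its gradient. Since $f_1\nabla f_2-f_2\nabla f_1$ is the imaginary part of $(f_1-\mathrm if_2)\nabla(f_1+\mathrm if_2)$, in the tube we have

$$F_f=\nabla f_3+\Lambda(\psi_+^2-\psi_-^2)\nabla\tau,\qquad \nabla f_3=-y+M\chi\nabla b+Mb\chi'\nabla\tau. \tag{8.2}$$

Here $\nabla b$ is a nonnegative multiple of $\Gamma-y$.

**There is no rest before the end.** Let $y\in KY_n$ be outside the tube, or inside it with $\tau\le T-2$. We find a point $y'\in KY_n$ for which $G=F_f(y)\cdot(y'-y)$ is at least $c_0=9\rho_0^2$. Recall that $|y|\le K$ and $|y'-y|\le2K$.

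Outside the tube, $F_f=-y$. Also $|y|\ge6\rho_0$, since otherwise $\rho<6\rho_0$ and $|\tau(y)|\le12K\rho_0<1$. So $y'=0$ works.

Inside the tube there are five cases.

(1) Suppose that $\tau\ge-\frac13$ and $\rho\le\rho_0$. Then $\psi_+=1$ and $\psi_-=0$. Take $y'=\Gamma+\Gamma'$. By (8.1), $\nabla\tau\cdot(y'-y)=|\Gamma'|^2/S\ge\frac12$. Hence $G\ge\Lambda/2-2K|\nabla f_3|\ge1$.

(2) Suppose that $\tau\ge-\frac13$ and $\rho_0\le\rho\le3\rho_0$. Take $y'=\Gamma$. Then $\nabla\tau\cdot(y'-y)=0$ and $\nabla b=2(\Gamma-y)$. Hence $G\ge2M\rho^2-K\rho\ge1$.

(3) Suppose that $\tau\ge1$ and $3\rho_0\le\rho\le4\rho_0$. Then $\psi_-=1$ and $\psi_+=0$. Take $y'=\Gamma-\Gamma'$. As in case (1), $G\ge1$.

(4) Suppose that $\tau\ge1$ and $\rho\ge4\rho_0$. Then $F_f=-y-\Lambda\psi_-^2\nabla\tau$. By (8.1) and (P1), $\nabla\tau\cdot y=\Gamma\cdot\Gamma'/S\ge0$. Taking $y'=0$ gives $G\ge|y|^2\ge\rho^2\ge c_0$, because the origin lies on the path.

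(5) In the remaining case, either $\tau<-\frac13$, or $\tau<1$ and $\rho\ge3\rho_0$. The path is straight here. Thus $\nabla\tau\cdot y=\tau$, $(y-\Gamma)\cdot y=\rho^2$ and $|y|^2=\tau^2+\rho^2\ge c_0$. Take $y'=0$. The term $M\chi\nabla b$ contributes a nonnegative amount to $G$. The total coefficient of $\nabla\tau$ in (8.2) is nonnegative when $\tau\le0$, where $\chi'\ge0$ and $\psi_-=0$. It is nonpositive when $\tau>0$, where $\chi'=0$ and $\psi_+=0$. Its contribution is this coefficient times $-\tau$, which is nonnegative. Hence $G\ge|y|^2\ge c_0$.

**The end is hidden.** Suppose that $|y-\Gamma(\tau)|<6\rho_0$ for some $\tau\ge1$. One of the at most three coefficients of $\Gamma(\tau)$ is at least $1/\sqrt3$. Therefore

$$y\cdot v_j\ge1/\sqrt3-6\rho_0>1/2\quad\text{for some }j>\tau-3. \tag{8.3}$$

If $y\in KY_n$ is independent of $v_j$, Hoeffding's inequality gives $\Pr(y\cdot v_j>1/2)\le e^{-n/(24K^2)}$.

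We may assume that the algorithm makes exactly $Q$ queries $y^{(1)},\dots,y^{(Q)}$, and we call its output $y^{(Q+1)}$. Consider a modified run in which query $i$ is answered by applying the formulas above to the arc $\Gamma([-1,3i])$ alone. If the formulas are undefined, return a fixed answer.

This arc involves only the $v_j$ with $j<3i$. So in the modified run, $y^{(i)}$ is independent of every $v_j$ with $j\ge3i-3$. By (8.3) and a union bound, except with probability $(Q+1)Te^{-n/(24K^2)}$, every $y^{(i)}$ is at distance at least $6\rho_0$ from $\Gamma([3i,T])$.

When this event and $\mathcal E$ both hold, every modified answer is the true answer. By induction, the two runs then coincide. Since $3(Q+1)=T-2$, the output is outside the tube or has $\tau\le T-2$. By the case analysis, it satisfies the inequality in the theorem.

The total exceptional probability is at most $2T^2e^{-n/(24K^2)}$. This is below $0.1$ when $c_1$ is small and $n$ is large. Averaging over the $v_j$ gives one choice in $\mathcal E$ for which the inequality holds with probability at least $0.9$ over the algorithm's randomness. $\square$
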